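# From Shapley to Identifiable Credit: Towards Causal Attributions That the Data Determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal attribution divides a prediction, or its variance, among the mechanisms that generated the features. The standard choice, the Shapley value over noise terms, depends on structural equations that data cannot reveal. Averaging only over causal orders removes this dependence, but the result then changes when a feature is merely copied. We show that this conflict has exactly one resolution. We first give a complete graphical criterion for when an attribution rule, linear or not, is identifiable. We then prove that a unique identifiable attribution satisfies Young's axioms for the Shapley value and is unaffected by deterministic intermediate features. It has a closed form in observational regressions, and its variance shares are nonnegative. We determine exactly the diagrams on which it is monotone. The same method yields a necessary and sufficient condition for identifying the do-Shapley value of a given feature under hidden confounding.

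## 1 Introduction

Feature attribution is among the most common ways to explain a prediction, and the Shapley value is its usual foundation [15, 18]. When features cause one another, part of what a feature carries is inherited from its ancestors. Several methods therefore give credit to the independent noise entering each feature. This idea underlies root cause analysis [2], intrinsic causal contributions [13] and counterfactual analysis of variance [8].

These methods ask counterfactual questions. Two structural causal models (SCMs) can agree on every observation and experiment and still receive different attributions. In practice, the ambiguity is removed by assuming a form for the equations, such as additive noise.

An alternative is to average only over orders in which causes precede effects, as asymmetric Shapley values do [3, 6, 7]. The result can be computed from data. However, Janzing et al. [13] observed that inserting a node which only copies another can change such averages, and they kept the full Shapley value. Martin and Haufe [16] report a related sensitivity to mediators. To our knowledge, it has been open whether an attribution can keep the axioms of the Shapley value and avoid both defects.

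In this work, we settle that question using an idea of Hwang, Pan and Bareinboim [12]. They treat agreement between observationally equivalent models as a design requirement on a predictor. For an intervention on $W$, they show that it holds exactly when the predictor uses only $W$ and its non-descendants. We leave the predictor free and place the requirement on the explanation. Their maximal admissible sets then turn out to be the building blocks of the only solution. Our contributions are the following.

- (Section 2) On a connected diagram, equivalent models can have any two Shapley attributions with the same total (Proposition 1).
- (Section 3) We characterize all identifiable rules (Theorem 1, Proposition 2). We prove that exactly one satisfies the axioms (Theorem 2) and express it through the data (Theorem 3). We find where it conflicts with monotonicity (Theorem 4). Finally, we give a complete criterion for each do-Shapley value (Theorem 5), going beyond the all-coalitions test of Witter et al. [21].

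The formula singled out by Theorem 2 is known in game theory as the *priority value* of Béal, Ferrières and Solal [1], who derive it from axioms about priority between players. We assume no such axiom: identifiability forces it.

**Preliminary.** A diagram $G$ is a directed acyclic graph on features $V=\{V_1,\dots,V_n\}$ and a sink $Y$ with parents $T$. Every feature is an ancestor of $Y$. We identify features with their indices and write $W+i$ for $W\cup\{i\}$.

The set $An(S)$ consists of $S$ and its ancestors, and $S$ is *ancestral* if $An(S)=S$. The set $ND(i)$ consists of the features other than $i$ that do not descend from $i$. Two features are *related* if one is an ancestor of the other. An *antichain* is a set of pairwise unrelated features. We write $\mathrm{last}(S)$ for the members of $S$ with no proper descendant in $S$.

**Definition 1 (Model).** A model $M$ on $G$ consists of independent finite-valued noises $U_i$, mechanisms $V_i\leftarrow f_i(Pa_i,U_i)$ with finite domains, a real-valued predictor $Y=f(T)$, and a unit $v$ with $P(v)>0$. Functions may ignore some of their arguments. The model is *positive* if $P(V)>0$ everywhere. Two models on $G$ are *equivalent* if they have the same domains, $P(V)$, $f$ and $v$.

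A model defines a *unit game* and a *variance game* on coalitions $W\subseteq V$:
$$\nu_M(W)=E\big[\,E[Y\mid U_W]\;\big|\;V=v\big],\qquad \sigma_M(W)=\mathrm{Var}\big(E[Y\mid U_W]\big).$$
Thus $\nu_M(W)$ is the expected prediction for this unit had the noises outside $W$ been drawn afresh.

Every set function has a unique expansion $g=\sum_S d_S u_S$, where $u_S(W)=\mathbf 1[S\subseteq W]$. The coefficients $d_S$ are its *dividends*. The Shapley value of $i$ is $\sum_{S\ni i}d_S/|S|$. A *random-order value* credits $i$ with $E[g(W+i)-g(W)]$, where $W$ is the set preceding $i$ in a random order. Proofs are in Appendix A.

## 2 Identifiable Attribution – Foundations

We first transfer the requirement of [12] to explanations and examine the two existing approaches.

**Definition 2 (Identifiable Attribution).** An *attribution* assigns a vector $\phi(M)\in\mathbb R^V$ to every model. It, or any other quantity, is *identifiable* if it takes equal values on equivalent models.

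**Example 1 (Shapley value).** Consider $V_1\to V_2\to Y$ with $Y=V_2$. The noises are fair signs, $V_1=U_1$, and the unit is $(1,1)$. In $M$, let $V_2=U_2$. In $M'$, let $V_2=V_1U_2$. The features are independent fair signs in both, so the models are equivalent. Their games are $u_{\{2\}}$ and $u_{\{1,2\}}$, with Shapley values $(0,1)$ and $(\frac12,\frac12)$. ∎

The discrepancy can be arbitrary.

**Proposition 1 (Non-identifiability of the Shapley Value).** *Suppose the subgraph of $G$ on $V$ is connected. Any two vectors with the same sum are the Shapley values of the unit games of two equivalent positive models.*

Equivalent positive models also share all interventional distributions, by the truncated factorization. Experiments therefore cannot separate them.

**Example 2 (Asymmetric Shapley value).** Let $Y=V_1V_2$ for independent fair signs, with unit $(1,1)$. Averaging uniformly over topological orders gives each feature $\frac12$. Now pass $V_1$ to $Y$ through a chain of $k$ exact copies. Then $V_2$ follows $V_1$ in $k+1$ of the $k+2$ orders, so its credit becomes $(k+1)/(k+2)$. ∎

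## 3 A Causal Approach Towards Identifiable Attributions

### 3.1 The Unique Identifiable Attribution

We begin by determining everything that equivalence implies about the unit game.

**Theorem 1 (Graphical Criterion).** *Two set functions are the unit games of two equivalent models on $G$ if and only if they agree on all ancestral sets. The models can be taken positive. Consequently, for an arbitrary map $F$, the quantity $F(\nu_M)$ is identifiable if and only if $F$ depends only on the values at ancestral sets.*

In words, a rule may consult a coalition only if the retained features are non-descendants of the redrawn ones. This is the analogue of the criterion in [12]. The theorem adds that no combination of other coalitions can cancel their ambiguity. It therefore also covers rankings, interaction indices and surrogate models fitted to the game.

For linear rules, the obstruction is present at every positive distribution.

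**Proposition 2 (Every Distribution).** *Let $T=V$. Fix domains of size at least two, a positive distribution $P$ that factorizes over $G$, and a unit $v$. Suppose $c_W\ne0$ for some non-ancestral $W$. Then two SCMs generating $P$ give different values of $\sum_W c_W\nu(W)$ for every predictor outside a hyperplane.*

Many rules satisfy Theorem 1. We select among them with Young's axioms [22], together with a requirement that excludes Example 2.

**Definition 3 (Admissible Attribution).** An attribution is *admissible* if it satisfies the following.

1. *Efficiency.* The credits sum to $\nu_M(V)-\nu_M(\emptyset)$.
2. *Marginality.* If two models on $G$ have the same increments $\nu(W+i)-\nu(W)$ for all $W$, then $i$ receives the same credit in both.
3. *Anonymity.* Renaming the features, in both the diagram and the model, renames the credits.
4. *Invariance.* If the mechanism of $V_k$ ignores its noise, substituting it into its children leaves all other credits unchanged.

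After substitution the diagram is $G/k$, obtained by deleting $k$ and joining each of its parents to each of its children. Invariance is a causal form of the null-player-out property [4]. We do not assume linearity.

The Shapley value is admissible but not identifiable. The uniform asymmetric value is identifiable and violates only invariance.

**Theorem 2 (Uniqueness).** *Exactly one attribution is admissible and identifiable. In terms of the dividends of $\nu_M$, it is*
$$\phi_i^*=\sum_{S:\ i\in\mathrm{last}(S)}\frac{d_S}{|\mathrm{last}(S)|}.\tag{1}$$
*The same statement holds with the variance game in place of the unit game throughout. We denote that attribution by $\psi^*$.*

In words, each interaction is shared equally among its causally latest members. If the features are unrelated, or if $Y$ is additive in the noises, (1) equals the Shapley value.

The individual dividends in (1) need not be identifiable, so we next express their sum through the data. For an antichain $C$, define
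$$K_C=\sum_{B\subseteq C}(-1)^{|B|}\,E\big[Y\mid V_{An(C)\setminus B}\big].$$

**Theorem 3 (Closed Form).** *With sums over antichains,*
$$\phi_i^*(v)=\sum_{C\ni i}\frac{K_C(v)}{|C|},\qquad \psi_i^*=\sum_{C\ni i}\frac{\mathrm{Var}(K_C)}{|C|}=\mathrm{Cov}\big(Y,\phi_i^*(V)\big)\ge0 .$$
*Moreover, $(\phi_i^*)_i$ is the almost surely unique minimizer of $\sum_iE[h_i^2]$ among families such that*

- *$\sum_i h_i=Y-E[Y]$,*
- *$h_i$ is a function of $V_i$ and $V_{ND(i)}$, and*
- *$E[h_i\mid V_{ND(i)}]=0$.*

The set $ND(i)+i$ is exactly the maximal admissible set of [12] for an intervention on $i$. Thus every centered predictor is a sum of $n$ predictors, the $i$-th of which meets their criterion for feature $i$. The attribution is the least-squares decomposition of this kind with conditionally centered terms. It requires only the distribution, the predictor and the descendant relation.

### 3.2 Fundamental Trade-Off between Identifiability and Monotonicity

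**Definition 4 (Monotonicity).** An attribution is *monotone on $G$* if $\phi_i(M)\ge0$ whenever $M$ is a model on $G$ and all increments $\nu_M(W+i)-\nu_M(W)$ are nonnegative.

Both existing approaches are monotone, since they are random-order values. By Theorem 2, an admissible and identifiable attribution can be monotone only where $\phi^*$ is.

**Theorem 4 (Identifiability–Monotonicity Trade-Off).** *The following are equivalent.*

1. *$\phi^*$ is monotone on $G$.*
2. *On $G$, $\phi^*$ is a random-order value supported on topological orders.*
3. *There are no three pairwise unrelated features together with a fourth that is related to exactly two of them.*

A collider or a fork, together with one unrelated feature, already violates the third condition. On such diagrams, a unit-level attribution must give up admissibility, identifiability or monotonicity. The variance shares $\psi^*$ remain nonnegative on every diagram.

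### 3.3 Interventional Attributions under Hidden Confounding

The method behind Theorem 1 also applies to the *do-Shapley value* [9, 14]. This is the Shapley value of the game
$$\delta_M(W)=E[Y\mid do(V_W=v_W)].$$
In this subsection only, features may share hidden causes, drawn as bidirected edges, and all models are positive.

Call a feature $j$ *obstructed* if $P(T\mid do(V_j))$ is not identifiable. Witter et al. [21] showed that all coalitions are identifiable exactly when all singletons are. Failure of that test does not by itself decide whether a particular Shapley value is identifiable.

**Theorem 5 (Criterion for do-Shapley Values).** *The do-Shapley value of $i$ is identifiable if and only if $i$ is not obstructed and every obstructed feature lies on all directed paths from $i$ to $Y$.*

The condition can be checked with $n$ runs of the identification algorithm [11, 19] and reachability tests. For example, take $V_1\to V_2\to V_3\to Y$ with $V_2\leftrightarrow V_3$. Only $V_2$ is obstructed. The do-Shapley value of $V_1$ is identifiable, while those of $V_2$ and $V_3$ are not.

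## 4 Worked Comparison

We compare the three attributions by exact calculation. Let $V_1\to V_2$, let $V_3$ be unrelated to both, and let $Y=V_2V_3$. The noises are fair signs, and the unit has all features equal to $1$.

In $M$, each $V_i=U_i$. The equivalent model $M'$ has $V_2=V_1U_2$. The model $M''$ is $M$ with one copy inserted between $V_3$ and $Y$. The table gives the credits of $(V_1,V_2,V_3)$, which are the same for both games.

| Attribution | $M$ | $M'$ | $M''$ |
|---|---|---|---|
| Shapley | (0, 1/2, 1/2) | (1/3, 1/3, 1/3) | (0, 1/2, 1/2) |
| Uniform asymmetric | (0, 2/3, 1/3) | (0, 2/3, 1/3) | (0, 5/6, 1/6) |
| Formula (1) | (0, 1/2, 1/2) | (0, 1/2, 1/2) | (0, 1/2, 1/2) |

## 5 Conclusion

We characterized the noise-based attribution rules that the data and the diagram determine (Theorem 1). Exactly one satisfies Young's axioms and ignores deterministic intermediate features (Theorem 2). It is a least-squares decomposition over maximal admissible sets (Theorem 3), and a four-feature pattern decides whether it is monotone (Theorem 4). We also decided when an individual do-Shapley value is identifiable (Theorem 5). Appendix B discusses limitations.

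## Appendix A Proofs

### A.1 Auxiliary Lemmas

**Lemma 1.** *If $W$ is ancestral and $h$ is a function of $V$, then $E[h\mid U_W]=E[h\mid V_W]$.*

*Proof.* The vector $V_W$ is a function of $U_W$. The other features are functions of $V_W$ and the remaining noises, which are independent of $U_W$. So $E[h\mid U_W]$ is a function of $V_W$, and the tower property applies. ∎

In the next lemma, $\gamma$ is either $\nu$ or $\delta$, and identifiability refers to positive models. Write $W\approx W'$ if $\gamma_M(W)=\gamma_M(W')$ for all positive $M$.

**Lemma 2.** *Suppose $g$ and $g'$ are constant on $\approx$-classes and agree at every $W$ for which $\gamma_M(W)$ is identifiable. Then they are the games of two equivalent positive models.*

*Proof.* Let $\mathcal R$ be the set of pairs $(\gamma_M,\gamma_{M'})$ arising from equivalent positive models. Regard each pair as a function on the finite set $2^V\times\{1,2\}$.

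Given two models on $G$, run them independently and pair their features, noises and units coordinate by coordinate. The result is again a model on $G$. This operation preserves positivity and equivalence. The two components remain independent under intervention and under conditioning on the unit. Hence the predictors $aY_1+bY_2$ and $Y_1Y_2$ have games $a\gamma_1+b\gamma_2$ and $\gamma_1\gamma_2$. Constant predictors give constant games, so $\mathcal R$ is an algebra containing the constants.

Call two points *inseparable* if every member of $\mathcal R$ agrees on them. Fix a point $x$. For each $y$ separable from $x$, some member of $\mathcal R$ equals $1$ at $x$ and $0$ at $y$. The product of these members is the indicator of the class of $x$. Thus $\mathcal R$ contains every function that agrees on inseparable points.

Suppose $(W,a)$ and $(W',b)$ are inseparable. Pairs with $M=M'$ show that $W\approx W'$. If $a\ne b$, it follows further that $\gamma_M(W)=\gamma_{M'}(W)$ for all equivalent positive pairs, so this value is identifiable. In either case, $(g,g')$ agrees at the two points. Hence $(g,g')\in\mathcal R$. ∎

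For the last lemma, fix a directed acyclic graph and nonzero numbers $\alpha_j$. For vertex sets $F$ and $Z$, define the *$F$-face indexed by $Z$* as follows. The coordinate $x_j$ is free if $j\in F$ or $j$ has a parent in $Z$. Otherwise, $x_j=0$ for $j\in Z$ and $x_j=\alpha_j$ for $j\notin Z$.

**Lemma 3.** *Let $q=\sum_Wc_W\prod_{j\in W}x_j$.*

*(a) If $q$ vanishes on every $F$-face, then $q=0$.*

*(b) If $q$ is constant on each $F$-face, then every $W$ with $c_W\neq0$ is ancestral and disjoint from $F$.*

*Proof.* We use induction on the number of vertices, the empty case being trivial. Choose a source $r$ and write $q=q_0+x_rq_1$. Put $F'=F\setminus\{r\}$, and let $F''$ be $F'$ together with the children of $r$.

Faces with $r\in Z$ allow $x_r=0$. So $q_0$ satisfies the hypothesis, with $F''$, on the graph without $r$. Faces with $r\notin Z$ allow $x_r=\alpha_r$. So $q_0+\alpha_rq_1$ satisfies it with $F'$. This proves (a).

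For (b), induction shows that the monomials of $q_0$ and $q_1$ are ancestral in the smaller graph and avoid $F'$. Those of $q_0$ also avoid the children of $r$. Hence all monomials of $q$ are ancestral and avoid $F'$. If $r\in F$, then $x_r$ is free on the faces with $r\notin Z$. In that case $q_1$ vanishes on every $F'$-face, and $q_1=0$ by (a). ∎

### A.2 Omitted Proofs

Two proofs use the following *path model*. Fix a directed path from $j$ to some $t\in T$, possibly with $t=j$. Let $V_j$ and all features off the path equal their own noises, which are fair signs. Each later feature on the path is its predecessor times an independent sign of mean $\frac12$. Let $Y=V_t$, and let the unit have all features equal to $1$. This model is positive, and all its noises equal $1$ given the unit.

**Proof of Theorem 1.** For ancestral $W$, Lemma 1 gives $\nu_M(W)=E[Y\mid V_W=v_W]$. Equivalent models therefore agree there.

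In a path model from $j$, we have $\nu(W)>0$ if $j\in W$ and $\nu(W)=0$ otherwise. Since every feature has a path to $T$, the relation $\approx$ is equality.

If $W$ is not ancestral, there is an edge $a\to j$ with $j\in W$ and $a\notin W$. Take a path model from $j$. By acyclicity, $a$ is off the path. Replacing $V_j=U_j$ by $V_j=V_aU_j$ gives an equivalent positive model with $\nu(W)=0$. So $\nu(W)$ is not identifiable, even among positive models.

Lemma 2 now realizes any two set functions that agree on the ancestral sets. The statement about $F$ follows. ∎

**Proof of Proposition 1.** Given a vector $x$, put
$$g=\sum_ix_iu_{\{i\}},\qquad g'=g+\sum_{a\to j}t_{aj}\big(u_{\{a,j\}}-u_{\{j\}}\big),$$
where the second sum is over edges between features. These games agree on ancestral sets. Their Shapley values are $x$ and $x+\frac12\sum t_{aj}(e_a-e_j)$, where $e_i$ are the coordinate vectors. In a connected graph, the vectors $e_a-e_j$ span all vectors of sum zero. Apply Theorem 1. ∎

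**Proof of Proposition 2.** Let $pa_j$ be the parent values in $v$, and put $p_j=P(v_j\mid pa_j)\in(0,1)$. Take $U_j$ to be a random table $R_j$ giving the value of $V_j$ at each parent configuration.

Draw $R_j(pa_j)$ from $P(\cdot\mid pa_j)$. Given this entry, draw the other entries $R_j(pa')$ independently. Use a law $\kappa_j(\cdot\mid pa')$ if $R_j(pa_j)=v_j$, and otherwise use
$$\frac{P(\cdot\mid pa')-p_j\,\kappa_j(\cdot\mid pa')}{1-p_j}.$$
This is a probability distribution whenever $\kappa_j(\cdot\mid pa')$ is close to $P(\cdot\mid pa')$. Every such SCM generates $P$.

The event $V=v$ is the intersection of the independent events $R_j(pa_j)=v_j$. Let $\kappa_j(\cdot\mid pa_j)$ be the point mass at $v_j$. Then
$$\nu(W)=\sum_{v'}f(v')P(v')\prod_{j\in W}x_j(v'),\qquad x_j(v')=\frac{\kappa_j(v_j'\mid pa_j')}{P(v_j'\mid pa_j')}.$$
Hence $\sum_Wc_W\nu(W)=\sum_{v'}f(v')P(v')\,q(x(v'))$, with $q$ as in Lemma 3.

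Apply Lemma 3(b) with $F=\emptyset$ and $\alpha_j=1/p_j$. It shows that $q$ is nonconstant on the face indexed by some $Z$. Choose $v'$ differing from $v$ exactly on $Z$. Then $x(v')$ lies on this face. As $\kappa$ varies, its free coordinates fill an open box.

Two choices of $\kappa$ therefore give different values of $q(x(v'))$. The corresponding linear functionals of $f$ differ, so they agree only on a hyperplane. ∎

For the next two proofs, recall Hoeffding's decomposition [10]. Every function $h$ of the independent noises is a sum $\sum_Sh_S$ with $E[h\mid U_W]=\sum_{S\subseteq W}h_S$ for all $W$. Components with different indices are orthogonal. In particular, the dividends of $\nu_M$ are $E[Y_S\mid V=v]$, and those of $\sigma_M$ are $\mathrm{Var}(Y_S)$.

**Proof of Theorem 2.** For $g=\sum d_Su_S$, put $\bar g=\sum d_Su_{\mathrm{last}(S)}$. The games $g$ and $\bar g$ agree on ancestral sets, and (1) gives them the same value.

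*Existence.* Formula (1) is efficient and anonymous. It satisfies marginality because the increments of $i$ determine every dividend $d_S$ with $i\in S$.

If $V_k$ ignores its noise, every dividend containing $k$ vanishes. Substitution preserves the other dividends and the ancestor relation on the remaining features. This proves invariance. Identifiability follows from the closed forms in Theorem 3, whose proof uses only (1).

*Uniqueness, Step 1: reduction to antichains.* Let $\mathcal K$ be the set of all set functions in the unit case. In the variance case, let it be those with $d_\emptyset=0$ and all $d_S\ge0$. The game of every model lies in $\mathcal K$. We claim that for every $g\in\mathcal K$, two equivalent models have games $g$ and $\bar g$. In the unit case this is Theorem 1.

In the variance case, let $U_j$ consist of independent fair signs $N_{S,j}$, one for each $S\ni j$. Each feature records the values of its parents together with new coordinates $X_{S,j}$. Thus every node, including $Y$, can read the coordinates of all its ancestors.

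In the model $\bar M$, put $X_{S,j}=N_{S,j}$. To define $M$, assign each $j\in S\setminus\mathrm{last}(S)$ to one of its descendants in $\mathrm{last}(S)$. Keep $X_{S,j}=N_{S,j}$ for those $j$. For $m\in\mathrm{last}(S)$, put
$$X_{S,m}=N_{S,m}\prod_{j\text{ assigned to }m}X_{S,j}.$$
In both models the $X_{S,j}$ are independent fair signs. With a common unit and the predictor
$$Y=\sum_{S\neq\emptyset}\sqrt{d_S}\prod_{m\in\mathrm{last}(S)}X_{S,m},$$
the models are equivalent. The product indexed by $S$ equals $\prod_{j\in S}N_{S,j}$ in $M$ and $\prod_{j\in\mathrm{last}(S)}N_{S,j}$ in $\bar M$. Their variance games are therefore $g$ and $\bar g$, proving the claim.

Now let $\phi$ be admissible and identifiable. By marginality, it is a function $\Phi_G(g)$ of the diagram and the game. By the claim, this function is defined on all of $\mathcal K$ and satisfies $\Phi_G(g)=\Phi_G(\bar g)$.

*Step 2: deleting null features.* Call $k$ *null* in $g$ if every dividend containing it vanishes. Realize the restriction of $g$ by a model on $G/k$. Insert $V_k$ as the tuple of its parents, and let its children read those values from it. This gives a model on $G$ with game $g$, and substitution recovers the original model. By invariance, deleting $k$ leaves the other credits unchanged. By efficiency, $k$ receives zero.

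*Step 3: induction.* We adapt Young's argument [22]. By Step 1, we may assume that the nonempty sets with nonzero dividends are antichains $C_1,\dots,C_m$. If $m=0$, Step 2 makes every credit zero.

Let $m\ge1$ and $I=\bigcap_\ell C_\ell$. If $i\notin I$, remove the dividend of some $C_\ell$ not containing $i$. The game remains in $\mathcal K$, and the increments of $i$ do not change. By marginality and induction, the credit of $i$ is given by (1).

It remains to treat $I$. Delete all null features. Each remaining feature lies in an antichain containing $I$. So each member of $I$ is unrelated to every other remaining feature, and its only edge points to $Y$. Exchanging two members of $I$ thus preserves both the diagram and the game. By anonymity, their credits are equal.

The same holds for (1). Efficiency determines the common credit, so the two attributions agree on $I$ as well. ∎

**Proof of Theorem 3.** Let $C$ be an antichain. For $B\subseteq C$, the set $An(C)\setminus B$ is ancestral. Moreover,
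$$\sum_{B\subseteq C}(-1)^{|B|}\mathbf 1[S\subseteq An(C)\setminus B]=\mathbf 1[C\subseteq S\subseteq An(C)]=\mathbf 1[\mathrm{last}(S)=C].$$
Lemma 1 therefore gives $K_C=\sum_{S:\,\mathrm{last}(S)=C}Y_S$. The left side is a function of $V$. Conditioning on $V=v$ yields the formula for $\phi_i^*$, and hence
$$\phi_i^*(V)=\sum_{S:\ i\in\mathrm{last}(S)}\frac{Y_S}{|\mathrm{last}(S)|}.\tag{2}$$
Orthogonality gives both formulas for $\psi_i^*$.

The sets $ND(i)$ and $ND(i)+i$ are ancestral. By Lemma 1, the last two constraints on a function $h_i$ of $V$ say that $(h_i)_S=0$ unless $S\subseteq ND(i)+i$ and $S\not\subseteq ND(i)$. These two conditions together mean that $i\in\mathrm{last}(S)$.

The first constraint then reads $\sum_{i\in\mathrm{last}(S)}(h_i)_S=Y_S$ for each nonempty $S$. By Cauchy–Schwarz,
$$\sum_iE\big[(h_i)_S^2\big]\ge\frac{E[Y_S^2]}{|\mathrm{last}(S)|},$$
with equality only for the equal split. Summing over $S$ shows that the feasible family (2) is the unique minimizer. ∎

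**Proof of Theorem 4.** Condition 2 clearly implies condition 1.

*Condition 1 implies condition 3.* Suppose $a,b,c$ are pairwise unrelated, and $d$ is related to $a$ and $b$ but not to $c$. Since $a$ and $b$ are unrelated, $d$ is either a descendant of both or an ancestor of both.

In the first case, take $g=\max(u_{abc},u_d)=u_{abc}+u_d-u_{abcd}$. Then $\phi_c^*=\frac13-\frac12=-\frac16$.

In the second case, take
$$g=\max(u_{cd},u_a,u_b)=\max(u_a,u_b)+u_{cd}-u_{acd}-u_{bcd}+u_{abcd}.$$
Then $\phi_c^*=\frac12-\frac12-\frac12+\frac13=-\frac16$.

Both games have nonnegative increments, and Theorem 1 realizes them. So condition 1 fails.

*Condition 3 implies condition 2.* Let $\Gamma$ be the graph joining unrelated features. Condition 3 says that $\Gamma$ has no induced triangle with a pendant edge. By Olariu's theorem [17], every component of such a graph is triangle-free or complete multipartite. We orient each component at random.

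- A triangle-free component contains no antichain of size three. By Dilworth's theorem [5], it can be partitioned into at most two chains. Direct all its edges from one chain to the other, choosing the direction by a fair coin.
- In a complete multipartite component, order the parts uniformly at random and direct the edges accordingly.

This orientation is transitive. Together with the ancestor relation, it orients every pair of features. A directed triangle would contain two consecutive edges from the same transitive relation, which is impossible. We thus obtain a random topological order.

An antichain is a clique of $\Gamma$, so it lies in one component. By construction, each of its members is equally likely to come last among them. On the game $u_S$, the random-order value credits the last member of $S$, which is uniform on $\mathrm{last}(S)$. By linearity, this value equals (1). ∎

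**Proof of Theorem 5.** Let $D(W)$ be the set of features with a directed path to $Y$ that avoids $W$, including at its first vertex.

*Step 1: $W\approx W'$ if and only if $D(W)=D(W')$.* Every parent of $D(W)\cup\{Y\}$ outside $D(W)$ lies in $W$. So $\delta_M(W)$ depends on $W$ only through $D(W)$.

Conversely, let $j\in D(W)\setminus D(W')$. Choose a path from $j$ to $T$ avoiding $W$. It must meet $W'$. Its path model has $\delta(W)=0$ and $\delta(W')>0$.

*Step 2: a non-identifiable coalition contains an obstructed feature.* This is the reduction of [21], which we prove in the form needed here. Since the predictor and the unit are arbitrary, $\delta(W)$ is identifiable exactly when $P(T\mid do(V_W))$ is.

We use the hedge criterion [11, 19]. That distribution is not identifiable among positive models if and only if there are a bidirected component $C$ of $G[D(W)]$ and a set $F\supsetneq C$ such that:

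- $G[F]$ is connected by bidirected edges, and
- each member of $F$ has a directed path to $C$ within $F$.

Take such $C$ and $F$. By maximality of $C$, some member of $F$ lies outside $D(W)$. Its path to $C$ must meet $W$, so there is $j\in F\cap W$. Since $D(\{j\})\supseteq D(W)$, some bidirected component $C'$ of $G[D(\{j\})]$ contains $C$. As $j\notin C'$, the sets $C'$ and $F\cup C'$ satisfy the criterion for $\{j\}$. Hence $j$ is obstructed.

*Step 3: sufficiency.* The do-Shapley value of $i$ is a combination, with positive weights, of all increments $\delta(W+i)-\delta(W)$ with $i\notin W$. If $i\notin D(W)$, then $D(W+i)=D(W)$ and the increment vanishes.

If $i\in D(W)$, some path from $i$ to $Y$ avoids $W$. Under the stated condition, $W+i$ then contains no obstructed feature. By Step 2, both terms of the increment are identifiable.

*Step 4: necessity.* Let $j$ be obstructed, with either $j=i$ or $i\in D(\{j\})$. Put
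$$g'(W)=\mathbf 1[D(W)=D(\{j\})].$$
By Step 1, $g'$ is constant on $\approx$-classes and vanishes on identifiable coalitions. Lemma 2 gives equivalent positive models with games $0$ and $g'$.

An increment $g'(W+i)-g'(W)$ can be nonzero only if $i\in D(W)$. If $j=i$, then $g'(W)=0$ for all such $W$. So all increments are nonnegative, and the one at $W=\emptyset$ equals $1$.

If $i\in D(\{j\})$, then $g'(W+i)=0$ for all $W$. So all increments are nonpositive, and the one at $W=\{j\}$ equals $-1$.

In both cases, the Shapley value of $i$ in $g'$ is nonzero. The two models therefore disagree. ∎

## Appendix B Additional Discussions, Limitations, and Future Work

**Assumptions.** Theorems 1–4 assume independent noises, as noise-based attribution usually does. Only Theorem 5 allows hidden confounding. Identifiability ranges over unrestricted mechanisms, and additional assumptions such as additive noise can make other attributions identifiable. The proof of Theorem 3 applies unchanged to continuous features with square-integrable $Y$, with its identities holding almost surely.

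**Computation.** The closed form has one term per antichain. It requires polynomially many regressions when antichains have bounded size, and can require exponentially many in general. The least-squares form, which parallels a characterization of the ordinary Shapley value [20], involves only $n$ unknown functions. We have not proved finite-sample guarantees for fitting it, and we report no empirical study.

**Other measures of uncertainty.** Formula (1) can also be applied to the entropy-based game of [13]. We have proved uniqueness only for the unit and variance games.
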